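\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\hat{\varepsilon}}
\newcommand{\by}{\bar{y}}
\newcommand{\hy}{\hat{y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LPAV}{\textsf{LPAV}}
\newcommand{\Liso}{\textsf{L-Isotron}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Learning Single Index Models with Lipschitz Isotonic Regression:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Single Index Model (SIM) expresses the mean of a label as an unknown function of an unknown linear score. Kakade, Kalai, Kanade and Shamir (2011) showed that, when this function is monotone and Lipschitz, their \Liso{} algorithm learns the model from a single sample of size $m$. Up to logarithms, their rates are $(d/m)^{1/3}$ in dimension $d$, and $m^{-1/4}$ regardless of the dimension. We give a short proof of both bounds. It compares the fitted function with one explicit competitor, and otherwise uses only textbook facts about Rademacher averages. It also improves the first rate to $(d/m)^{1/2}$. The original statement understates the dependence on the norm bound $W$. We show that it is false with constants independent of $W$, and we prove it with the dependence that the original argument yields.
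\end{abstract}

\section{Introduction}

Many regression models reduce an input $x$ to a score $w\cdot x$ and posit that $\E[y|x]=u(w\cdot x)$. Taking the transfer function $u$ to be the identity gives linear regression, and other fixed choices give the generalized linear models. In a Single Index Model (SIM) the learner has to find $u$ as well as $w$. The squared loss is not jointly convex in the two, so it is not evident that this can be done efficiently.

For monotone Lipschitz $u$, the first efficient method was the Isotron of Kalai and Sastry \cite{KS09}, which alternates isotonic regression with a perceptron step. Its analysis needs new data in every round. Kakade, Kalai, Kanade and Shamir \cite{KKKS11} added a Lipschitz constraint to the regression. Their main theorem (Theorem 2 in the arXiv version, whose numbering we follow) says that the resulting algorithm, \Liso, can reuse one sample throughout.

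Their proof derives an inequality for Lipschitz isotonic regression from the KKT conditions, and applies it to a hypothetical fit to noiseless labels. Most of the work then goes into showing that the hypothetical and actual fits are close. Each is compared with a third, population-level fit, using a fast-rate theorem for least squares \cite{Men02}, dimension-free covering numbers for linear classes \cite{Zha02}, and an entropy integral.

Two later papers, both about omniprediction, are closest to ours. Hu, Tian and Yang \cite{HTY25} reprove the population version of the theorem and analyze a stochastic variant of the algorithm, still by way of the KKT inequality. They correlate the actual residuals of a hypothesis $h$ with $u^{-1}(h(x))-w\cdot x$, control this quantity by Rademacher complexity, and treat flat transfer functions by giving them a small slope. We use all three ideas. Bateni et al.\ \cite{BHH+26}, in proving that single-index omnipredictors exist, replace the KKT conditions by the first-order condition for projection onto a convex set. They apply it to two perturbations of the fit, one by a proximal map and one toward the score, whose error terms cancel. Part 2 of our Lemma~\ref{lem:compare} is a variant of their argument with one competitor and no limit.

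This paper gives a short and complete analysis of \Liso. We mix the \emph{same} linear term into the true and the fitted transfer functions, and let $F$ be the change of variable that carries one to the other. Then $u\circ F$ is a feasible competitor in the regression, and the projection inequality for it is exactly what the perceptron argument needs. Moreover, the label noise enters only through its correlation with bounded monotone Lipschitz functions of a score. We bound this by counting halfspaces in finite dimension, and by a single grid on the line in general. The proof needs no auxiliary fits, KKT conditions, fast rates, chaining, or covers of the weight vectors, and flat transfer functions are not a separate case.

One point about the statement needs care. In \cite{KKKS11}, powers of the norm bound $W$ are lost between the proof and the theorem, and we show by example that the theorem as printed cannot hold with universal constants. We obtain the printed theorem for every fixed $W$. Uniformly in $W$, we obtain bounds at least as strong as those the original argument gives.

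\section{Setting}\label{sec:setting}

Let $\U$ be the convex set of non-decreasing $1$-Lipschitz functions from $\R$ to $[0,1]$. We observe $m\ge2$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\R^d\times[0,1]$ with $\norm{x}\le1$ and
\[
\by:=\E[y|x]=u(w\cdot x),\qquad u\in\U,\quad \norm{w}\le W.
\]
Both $u$ and $w$ are unknown. As in the proofs of \cite{KKKS11}, we take $W\ge1$. In statements that do not involve $d$, any separable Hilbert space may replace $\R^d$.

We write $\hE$ for the average over the sample. The excess squared error of a predictor $h$, and its empirical version, are
\[
\eps(h)=\E\big[(h(x)-\by)^2\big],\qquad \heps(h)=\hE\big[(h(x)-\by)^2\big].
\]
Both are at most $1$ when $h$ takes values in $[0,1]$. All constants in $O(\cdot)$ are universal.

\section{The \Liso{} Algorithm}

Algorithm~\ref{alg:main} is the algorithm of \cite{KKKS11}, unchanged. Given pairs $(z_i,y_i)$, the procedure \LPAV{} returns a function $g\in\U$ minimizing $\sum_i(g(z_i)-y_i)^2$. The values $g(z_i)$ are unique by strict convexity, and it will not matter how they are extended to a member of $\U$.

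\begin{algorithm}[ht]
\caption{\Liso{} \cite{KKKS11}}\label{alg:main}
\begin{algorithmic}
\STATE $w^1:=0$
\FOR{$t=1,2,\ldots$}
\STATE $u^t:=\LPAV\big((w^t\cdot x_1,y_1),\ldots,(w^t\cdot x_m,y_m)\big)$, and $h^t(x):=u^t(w^t\cdot x)$
\STATE $w^{t+1}:=w^t+\hE\big[(y-h^t(x))\,x\big]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

By the \emph{error at iteration $t$} we mean $\max\{\heps(h^t),\eps(h^t)\}$.

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:setting}, let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item (Dimension-dependent) For every integer $T\ge1$, some iteration $t\le T$ satisfies
\[
\max\{\heps(h^t),\eps(h^t)\}\le O\left(\frac{W^2}{T}+\sqrt{\frac{dW^2\log(m/\delta)}{m}}\right).
\]
\item (Dimension-independent) For every integer $T\ge1$, some iteration $t\le T$ satisfies
\[
\max\{\heps(h^t),\eps(h^t)\}\le O\left(\frac{W^2}{T}+W\left(\frac{W^2}{m}\right)^{1/4}+\sqrt{\frac{W^2\log(2/\delta)}{m}}\right).
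\]
\end{enumerate}
\end{thm}

Theorem 2 of \cite{KKKS11} asserts error $O(r_k)$ within $O(T_k)$ iterations for $k=1,2$, where
\begin{align*}
r_1&=\left(\frac{dW^2\log(Wm/\delta)}{m}\right)^{1/3}, & T_1&=\left(\frac{Wm}{d\log(Wm/\delta)}\right)^{1/3}=\frac{W}{r_1},\\
r_2&=\left(\frac{W^2\log(m/\delta)}{m}\right)^{1/4}, & T_2&=\left(\frac{Wm}{\log(m/\delta)}\right)^{1/4}=\frac{W^{3/4}}{r_2}.
\end{align*}
Its proof substitutes their Proposition 1 into their Lemma 3, which gives error $O(Wr_k)$ within $O(W/r_k)$ iterations. Thm.~\ref{thm:main} compares with these as follows.

\begin{corollary}\label{cor:main}
For each $k\in\{1,2\}$, with probability at least $1-\delta$:
\begin{enumerate}
\item Some $t\le\lceil W/r_k\rceil$ has error $O(Wr_k)$. This is the conclusion of the original argument.
\item Some $t\le\lceil T_k\rceil$ has error $O(Wr_1)$ if $k=1$, and $O(W^{5/4}r_2)$ if $k=2$. For fixed $W$, this is the printed theorem.
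\item If $k=1$, some $t\le\lceil WT_1\rceil$ has error $O(r_1)$. This is the printed error bound, with a universal constant.
\end{enumerate}
\end{corollary}
\begin{proof}
If $r_k>1$, take $t=1$. Otherwise, the terms after $W^2/T$ in Thm.~\ref{thm:main} are at most $r_1^{3/2}\le r_1$ for $k=1$, and at most $Wr_2+r_2^2\le2Wr_2$ for $k=2$. Let $T$ be the stated number of iterations.
\end{proof}

The extra factors of $W$ cannot simply be deleted. The following examples are verified in Appendix~\ref{app:examples} and play no part in the proof of Thm.~\ref{thm:main}.

\begin{proposition}\label{prop:examples}
Let $W$ be sufficiently large and $m=\lceil W^{5/2}\rceil$. The setting of Section~\ref{sec:setting} includes
\begin{enumerate}
\item a distribution with $d=1$ for which, on every sample, $\eps(h^t)\ge1/16$ for all $t\le W^2/2$;
\item a distribution for which, with probability at least $1/3$, $\heps(h^t)\ge10^{-4}$ for all $t\ge1$.
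\end{enumerate}
\end{proposition}

Take $\delta=1/4$ and let $W\to\infty$. In the first example $r_k\to0$ and $T_k=o(W^2)$, so neither part of the printed theorem holds with universal constants. In the second example $r_2\to0$, so the printed dimension-independent error bound fails even with unlimited iterations. We do not determine the best power of $W$ in that bound.

\section{Proofs}

\subsection{Proof of Thm.~\ref{thm:main}}

Only the values of $u$ on $[-W,W]$ affect the model. Since $W\ge1$, we may redefine $u$ outside this interval, keeping it in $\U$, so that
\begin{equation}\label{eq:ends}
u(-2W)=0,\qquad u(2W)=1.
\end{equation}

Fix an iteration $t$. We use just one property of \LPAV. For $g\in\U$, the segment from $u^t$ to $g$ lies in $\U$, so the derivative of the loss along it is non-negative at $u^t$. That is,
\begin{equation}\label{eq:proj}
\hE\big[(y-h^t(x))\,(g(w^t\cdot x)-h^t(x))\big]\le0\qquad\text{for all }g\in\U.
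\end{equation}

Let $0<\lambda\le1/12$. For $g\in\U$, put $g_\lambda(z)=(1-\lambda)g(z)+\lambda z$. All difference quotients of $g_\lambda$ lie in $[\lambda,1]$, so it is an increasing bijection of $\R$. Define $F=(u_\lambda)^{-1}\circ(u^t)_\lambda$. In other words, $F(z)$ solves
\begin{equation}\label{eq:F}
(1-\lambda)\,u(F(z))+\lambda F(z)=(1-\lambda)\,u^t(z)+\lambda z.
\end{equation}
One may think of $F$ as translating the current score to the scale of the true score.

\begin{lemma}\label{lem:compare}
The function $F$ has the following properties.
\begin{enumerate}
\item It is increasing and $(1/\lambda)$-Lipschitz, and it maps $[-2W,2W]$ into itself.
\item $\hE\big[(y-h^t(x))\,(F(w^t\cdot x)-w^t\cdot x)\big]\ge0$.
\item For all $s,z\in\R$,
\[
(u(s)-u^t(z))\,(s-F(z))\ge\tfrac23\,(u(s)-u^t(z))^2-\lambda(s-z)^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1. The difference quotients of $(u_\lambda)^{-1}$ lie in $[1,1/\lambda]$, so $F$ is increasing and $(1/\lambda)$-Lipschitz. If $|z|\le2W$, then \eqref{eq:ends} gives $u_\lambda(-2W)\le(u^t)_\lambda(z)\le u_\lambda(2W)$, so $|F(z)|\le2W$.

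2. Let $\Delta$ denote the increment over an arbitrary interval. Since $0\le\Delta(u\circ F)\le\Delta F$, equation \eqref{eq:F} gives
\[
\Delta(u\circ F)\le(1-\lambda)\Delta(u\circ F)+\lambda\Delta F=(1-\lambda)\Delta u^t+\lambda\Delta z\le\Delta z.
\]
Hence $u\circ F\in\U$. Take $g=u\circ F$ in \eqref{eq:proj}, and note that $g(z)-u^t(z)=-\frac{\lambda}{1-\lambda}(F(z)-z)$ by \eqref{eq:F}.

3. Put $\alpha=u(s)-u^t(z)$. For some $\kappa\in[1,1/\lambda]$ we have
\[
s-F(z)=\kappa\big(u_\lambda(s)-u_\lambda(F(z))\big)=\kappa\big((1-\lambda)\alpha+\lambda(s-z)\big).
\]
Multiplying by $\alpha$ and using $\lambda\alpha(s-z)\ge-\alpha^2/4-\lambda^2(s-z)^2$, we get
\[
\alpha(s-F(z))\ge\kappa\big(\tfrac34-\lambda\big)\alpha^2-\kappa\lambda^2(s-z)^2\ge\tfrac23\alpha^2-\lambda(s-z)^2.\qedhere
\]
\end{proof}

We also need one probabilistic estimate, which is proved in Appendix~\ref{app:uniform}. For $K\ge1$, let $\F_K$ be the class of functions $x\mapsto\phi(v\cdot x)$, where $\norm{v}\le1$ and $\phi:[-1,1]\to[-1,1]$ is non-decreasing and $K$-Lipschitz.

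\begin{proposition}\label{prop:uniform}
With probability at least $1-\delta$, every $f\in\F_K$ satisfies
\begin{equation}\label{eq:uniform}
\big|\hE[(y-\by)f(x)]\big|\le\eta\qquad\text{and}\qquad|\eps(f)-\heps(f)|\le\eta,
\end{equation}
where
\[
\eta=O\left(\min\left\{\sqrt{\frac{d\log m}{m}},\ \frac{K}{\sqrt m}+\frac1{m^{1/4}}\right\}+\sqrt{\frac{\log(2/\delta)}{m}}\right).
\]
\end{proposition}

As in \cite{KS09,KKKS11}, we measure progress by the squared distance to $w$.

\begin{lemma}\label{lem:step}
Suppose that \eqref{eq:uniform} holds on $\F_K$ with $K=1/\lambda$, and that $\norm{w^t-w}\le W$. Then
\[
\norm{w^t-w}^2-\norm{w^{t+1}-w}^2\ge\tfrac13\heps(h^t)-2\lambda W^2-9W\eta.
\]
\end{lemma}
\begin{proof}
Write $s=w\cdot x$, $z=w^t\cdot x$ and $\hy=u^t(z)$. By the update rule,
\begin{equation}\label{eq:expand}
\norm{w^t-w}^2-\norm{w^{t+1}-w}^2=2\,\hE[(y-\hy)(s-z)]-\big\|\hE[(y-\hy)x]\big\|^2.
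\end{equation}
As functions of $x$, both $s/W$ and $F(z)/(2W)$ belong to $\F_K$. For the latter, take $v=w^t/(2W)$ and $\phi(a)=F(2Wa)/(2W)$, and use part 1 of Lemma~\ref{lem:compare}. Parts 2 and 3, together with \eqref{eq:uniform} and $|s-z|\le W$, now give
\begin{align*}
\hE[(y-\hy)(s-z)]&\ge\hE[(y-\hy)(s-F(z))]\\
&=\hE[(\by-\hy)(s-F(z))]+\hE[(y-\by)(s-F(z))]\\
&\ge\tfrac23\heps(h^t)-\lambda W^2-3W\eta.
\end{align*}
Next, $\F_K$ contains $x\mapsto v\cdot x$ for every unit vector $v$, so $\nu:=\|\hE[(y-\by)x]\|\le\min\{\eta,1\}$. By the triangle and Cauchy--Schwarz inequalities,
\[
\big\|\hE[(y-\hy)x]\big\|^2\le\Big(\nu+\sqrt{\heps(h^t)}\Big)^2\le\heps(h^t)+3\eta.
\]
Substitute both bounds into \eqref{eq:expand} and use $W\ge1$.
\end{proof}

To finish, fix $\lambda\le1/(12W)$ and assume the event of Proposition~\ref{prop:uniform} with $K=1/\lambda$. Given $T$, put
\[
\rho=3\big(W^2/T+2\lambda W^2+9W\eta\big).
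\]
Initially $\norm{w^1-w}^2\le W^2$. As long as $\heps(h^t)>\rho$, Lemma~\ref{lem:step} continues to apply and the squared distance falls by more than $W^2/T$. This cannot happen $T$ times. So the first $t$ with $\heps(h^t)\le\rho$ satisfies $t\le T$ and $\norm{w^t}\le2W$. Since $K\ge2W$, we have $h^t\in\F_K$, with $v=w^t/(2W)$ and $\phi(a)=u^t(2Wa)$. By \eqref{eq:uniform},
\[
\max\{\heps(h^t),\eps(h^t)\}\le\rho+\eta=O\big(W^2/T+\lambda W^2+W\eta\big).
\]

For part 1 of the theorem, take $\lambda=1/(12W\sqrt m)$ and use the first entry of the minimum in $\eta$. Part 2 is trivial if $m<W^2$. Otherwise take $\lambda=(W^2m)^{-1/4}/12\le1/(12W)$ and use the second entry. Each of $\lambda W^2$, $WK/\sqrt m$ and $Wm^{-1/4}$ is then $O(W(W^2/m)^{1/4})$. \qed

\appendix

\section{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

For a class $\G$ of functions of $(x,y)$ and independent uniform signs $\sigma_i$, let
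\[
R(\G)=\E_\sigma\sup_{g\in\G}\frac1m\sum_{i=1}^m\sigma_i\,g(x_i,y_i).
\]
The classes to which we apply uniform convergence have countable pointwise dense subsets, so the suprema are measurable. We use four textbook facts.
\begin{enumerate}
\item[(F1)] If $|g|\le c$ for all $g\in\G$, then with probability at least $1-\delta$,
\[
\sup_{g\in\G}|\hE g-\E g|\le2\,\E R(\G)+c\sqrt{2\log(4/\delta)/m}.
\]
This is \cite[Theorem 26.5]{SB14}, applied to $\G$ and $-\G$.
\item[(F2)] Applying a fixed $L$-Lipschitz map to the value $g(x_i,y_i)$, possibly a different map for each $i$, multiplies $R$ by at most $L$. Also, $R(\{x\mapsto v\cdot x:\norm v\le1\})\le1/\sqrt m$ \cite[Lemmas 26.9 and 26.10]{SB14}.
\item[(F3)] If $Z_1,\ldots,Z_N$ are functions of $\sigma$, each changing by at most $2/m$ when one sign is flipped, then
\[
\E\max_jZ_j\le\max_j\E Z_j+\sqrt{2\log(N)/m}.
\]
Indeed, by bounded differences each $Z_j-\E Z_j$ is sub-Gaussian with variance factor $1/m$, and the maximal inequality applies \cite[Sections 6.1 and 2.5]{BLM13}.
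\item[(F4)] Affine halfspaces in $\R^d$ induce at most $(m+1)^{d+1}$ sign patterns on $m$ points. This is Sauer's lemma for VC dimension $d+1$ \cite[Lemma 6.10 and Theorem 9.3]{SB14}.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
On $[-1,1]$, the maps $a\mapsto(y-\by)a$ and $a\mapsto(a-\by)^2$ are $4$-Lipschitz and bounded by $4$. Also $\E[(y-\by)f(x)]=0$. By (F1), (F2) and a union bound over the two maps, it suffices to show that on every sample
\[
R(\F_K)\le\min\left\{\sqrt{\frac{2(d+1)\log(m+1)}{m}},\ \frac{5K}{\sqrt m}+\frac{3}{m^{1/4}}\right\}.
\]

For the first bound, write $\phi(v\cdot x)=\frac12\int_{-1}^1\operatorname{sign}(\phi(v\cdot x)-c)\,dc$, with $\operatorname{sign}(0)=1$. Since $\phi$ is monotone, each integrand agrees on the sample with the sign pattern of a halfspace. An average of patterns correlates with $\sigma$ no better than the best pattern does, so (F3) and (F4) give the bound.

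For the second bound, split $[-1,1]$ into $n=\lceil\sqrt m\,\rceil$ equal cells and put $\gamma=2K/n$. At the endpoints of the cells, round $\phi$ down to $-1+\gamma\mathbb{Z}$, and interpolate linearly. The resulting function $\psi$ has values in $[-1,1]$ and rises by either $0$ or $\gamma$ on each cell. It is therefore $K$-Lipschitz, and it is within $2\gamma$ of $\phi$. There are at most $(n+1)2^n\le4^n$ such functions. For each of them, let
\[
Z_\psi=\sup_{\norm v\le1}\frac1m\sum_{i=1}^m\sigma_i\,\psi(v\cdot x_i).
\]
By (F2), $\E_\sigma Z_\psi\le K/\sqrt m$. Flipping one sign changes $Z_\psi$ by at most $2/m$, so (F3) gives
\[
R(\F_K)\le2\gamma+\E_\sigma\max_\psi Z_\psi\le\frac{5K}{\sqrt m}+\sqrt{\frac{2n\log4}{m}}\le\frac{5K}{\sqrt m}+\frac{3}{m^{1/4}}.\qedhere
\]
\end{proof}

The devices used here are standard. Writing a monotone function as an average of thresholds is classical, the grid appears in \cite[Lemma 6]{KKKS11}, and unions of classes are treated by concentration in \cite{MPR14}, among other places. Generic chaining removes the term $m^{-1/4}$ \cite{Boe24}, but that would not improve Thm.~\ref{thm:main}.

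\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\subsection{The first example}

Let $x$ be uniform on $\{0,1/W\}$ and $y=Wx$. The model holds with $w=W$ and $u(z)=\min\{\max\{z,0\},1\}$. Each update moves $w^t$ by at most $1/W$. For $t\le W^2/2$ we therefore have $h^t(1/W)-h^t(0)\le1/2$, and so
\[
\eps(h^t)=\tfrac12h^t(0)^2+\tfrac12\big(1-h^t(1/W)\big)^2\ge\tfrac1{16}.
\]

\subsection{The second example}

Here the algorithm begins to fit the noise, and this stops the useful coordinate of $w^t$ from growing. Noisy examples get coordinates of their own, much as in the synthetic experiment of \cite{KKKS11}.

Let $e_0,\ldots,e_{m^3}$ be orthonormal. Draw $j$ uniformly from $\{1,\ldots,m^3\}$, and independently draw one of five equally likely types:
\[
\begin{array}{c|ccccc}
\text{type}&A&B&C&-&+\\\hline
x&0&e_0/(4W)&e_0/4&(e_0+e_j)/2&(e_0+e_j)/2\\
y&0&1/4&1/2&0&1
\end{array}
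\]
For $W\ge2$ the model holds with $w=We_0$ and $u(z)=\min\{\max\{z,0\},1/2\}$. Let $\pi_k$ be the fraction of the sample that has type $k$. With probability at least $1/2-o(1)$, the sampled indices $j$ are distinct, $\pi_+\le\pi_-$, and every $\pi_k\ge1/6$ (hence every $\pi_k\le1/3$). Fix such a sample.

Each coordinate $j\ge1$ of $w^t$ is updated by at most one example, upward for type $+$ and downward for type $-$. By induction, at each iteration the examples of type $k$ share a score $z_k$ and a fitted value $p_k$. Put $b_t=w^t\cdot e_0$ and $a_t=z_+-z_-$. Then
\[
z_A=0,\quad z_B=\frac{b_t}{4W},\quad z_C=\frac{b_t}4,\quad z_-\le\frac{b_t}2\le z_+,\qquad a_{t+1}=a_t+\frac{1-(p_+-p_-)}{4m}.
\]
Since $p_+-p_-\le\min\{a_t,1\}$, the sequence $a_t$ is non-decreasing, and $a_t\ge(t-1)/(8m)$ as long as $a_t\le1/4$.

\paragraph{Iterations with $a_t>1/4$.}
Let $g(z)=1/2+\min\{\max\{z-z_-,0\},1/4\}$, which lies in $\U$. Then
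\[
\hE\big[(y-\by)(g(w^t\cdot x)-\by)\big]=\pi_+/8\ge1/48.
\]
By \eqref{eq:proj}, the left side becomes non-positive when $\by$ is replaced by $h^t(x)$ in both places. That replacement changes it by at most $2\,\hE|h^t(x)-\by|\le2\sqrt{\heps(h^t)}$. Hence $\heps(h^t)\ge96^{-2}>10^{-4}$.

\paragraph{Iterations with $a_t\le1/4$.}
Suppose first that $b_t\ge8$, so that $z_A<z_B\le z_C-1$ and $z_C<z_-$. We claim that
\[
p_C=p_-=\tfrac12-\theta,\qquad p_+=\tfrac12-\theta+a_t,\qquad\text{where}\quad
\theta=\frac{(\pi_--\pi_+)/2+a_t\pi_+}{\pi_C+\pi_-+\pi_+}.
\]
The numerator of $\theta$ lies in $[a_t/6,1/8]$ and its denominator in $[1/2,1]$, so $a_t/6\le\theta\le1/4$. With these values, the residuals on types $C,-,+$ sum to zero. Consequently, for any $g\in\U$ with values $q_k=g(z_k)$,
\[
\sum_{k\in\{C,-,+\}}\pi_k(y_k-p_k)(q_k-p_k)=\pi_C\,\theta\,(q_C-q_-)+\pi_+(1-p_+)(q_+-q_--a_t)\le0.
\]
So the claimed values are the least squares fit to these three types alone. The least squares fit to $A$ and $B$ alone has values in $[0,1/4]$. Since $p_C\ge1/4$ and $z_C-z_B\ge1$, the two fits join to form a member of $\U$, which proves the claim.

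The update rule now gives
\[
b_{t+1}-b_t=\frac{\pi_B(1/4-p_B)}{4W}+\frac{\pi_C\theta}4-\frac{\pi_C\theta}2\le\frac1W-\frac{a_t}{144}\le\frac1W-\frac{t-1}{1152\,m}.
\]
The right side is at most $1/W$, and it is positive for at most $1+1152\,m/W$ values of $t$. If instead $b_t<8$, then $b_{t+1}<9$. It follows that $b_t\le9+O(m/W^2)=O(\sqrt W)$ at every iteration with $a_t\le1/4$. For large $W$ this forces $p_B-p_A\le\max\{b_t,0\}/(4W)\le1/8$, and therefore
\[
\heps(h^t)\ge\tfrac16\big(p_A^2+(\tfrac14-p_B)^2\big)\ge\tfrac1{768}>10^{-4}.
\]
The two cases cover every iteration. \qed

\end{document}
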